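\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Identification Without Symmetry in Predict-Then-Optimize Learning}
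\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The population risk of the SPO+ surrogate can have many minimizers, even after
the cost directions invisible to the decision problem are removed. Xu et al.\
proved that, for centrally symmetric costs, the minimizer is unique exactly
under strict crossing, a requirement on every displacement of the cost. We drop
symmetry and all moment assumptions, and we solve the crossing condition for
laws with connected support. If the feasible set is semialgebraic, the whole
Bayes set is cut out by explicit linear inequalities, determined by one
minimizer, the support, and the mean optimal decision. On a simple polytope,
uniqueness, strict crossing, and the absence of an almost surely binding facet
are equivalent. On every other polytope, neither of the first two properties
implies the other. For arbitrary compact convex sets, the formula for the Bayes
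set holds through dimension four and fails in every higher dimension, even for
a smooth symmetric density. A rank condition on the decisions also gives
quadratic growth of the risk without polyhedrality.
\end{abstract}

\section{Introduction}

In predict-then-optimize learning, a model reports a cost vector and a solver
turns the report into a decision. The convex SPO+ loss of \citet{EG} is a
standard way to train such a model. Many reports lead to the same decision, so
the loss may fail to single one out. This matters whenever the report is
interpreted or passed to a second optimization problem.

\citet[Theorem~5.2]{Xu} gave an exact criterion for centrally symmetric cost
laws. Modulo invisible directions, the mean is the only SPO+ minimizer if and
only if \emph{strict crossing} (SC) holds: each nonzero shift of the cost makes
the selected decision suboptimal with positive probability. Their extension to
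asymmetric laws assumes an exact balance identity, which is not generic. In
both forms the criterion consists of one condition for every displacement.

Two scalar laws show what can go wrong without symmetry
(Example~\ref{ex:scalar}). One satisfies SC and has an interval of minimizers.
The other violates SC and has a single minimizer. Both have a gap in their
support. We therefore ask: if the support is connected and the law is otherwise
arbitrary, what is the set of SPO+ minimizers, and when is it a point?

The answer rests on a rigidity property. Suppose that a shift $\delta$ almost
surely preserves a random optimal decision $V$. On a connected support, and
under mild regularity, $\delta^\top V$ must then be almost surely constant. This
turns a probabilistic condition into linear inequalities. Our results are as
follows.
\begin{itemize}
\item \textbf{The Bayes set in closed form.} Theorem~\ref{thm:formula} computes
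all minimizers from any one of them. For polytopes, uniqueness becomes a single
interior-point test. Under symmetry, it suffices that the optimal decision have
a nonsingular covariance (Corollary~\ref{cor:tests}).
\item \textbf{The exact range of the crossing criterion.} For connected
supports, the equivalence between uniqueness and SC survives the removal of
symmetry on a polytope if and only if the polytope is simple. On a simple
polytope, both properties hold exactly when no facet constraint binds almost
surely (Theorem~\ref{thm:simple}).
\item \textbf{A sharp dimension threshold.} In dimension at most four,
Theorem~\ref{thm:formula} needs no regularity of the feasible set or the
support. In each dimension from five on, some regularity is necessary
(Theorem~\ref{thm:five}).
\item \textbf{Quadratic growth on general convex sets.}
Theorem~\ref{thm:growth} ties quadratic growth to the rank of a decision
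covariance, without symmetry or polyhedrality.
\end{itemize}
The main text gives the statements and the ideas. The appendices contain the
complete proofs.

\section{Related work}

\paragraph{Population theory of SPO+.}
\citet{EG} proved that the mean is the unique minimizer for centrally symmetric
laws that are continuous on the whole space, and \citet{LG} derived calibration
bounds for subclasses of these laws. \citet{HK} gave scalar and multiclass
examples in which SPO+ is inconsistent. \citet{Tan} study a regularized variant,
whose closed-form minimizer again relies on symmetry. The closest work is
\citet{Xu}, from which we take the quotient formulation and the notion of strict
crossing. Besides their main theorem, they show that full support implies SC
(Theorem~6.1), prove quadratic growth for polytopes under symmetry and a
boundary-mass condition (Theorem~8.7), and treat asymmetric laws that satisfy
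selection balance (Theorem~8.8).

\paragraph{Location problems and optimal vertices.}
Minimizing the SPO+ risk is a Fermat--Weber problem for a gauge that depends on
the law. For finitely many sites, the solution set of such a problem is an
intersection of translated cones determined by balancing dual vectors
\citep{DM,Jahn}. Proposition~\ref{prop:dual} is the population form of this
classical description. \citet{Ben} show that the vertices optimal for some cost
in a convex set are connected through edges. The first step of
Lemma~\ref{lem:span} is the same observation for connected sets.

\paragraph{Constancy on connected sets.}
\citet{Ford} proves uniqueness of Kantorovich potentials for rectifiably
connected supports, and asks whether connectedness suffices in that setting. Our
argument along rectifiable paths is an envelope argument of the same kind. For
merely connected supports we use two classical results: the $C^{1,1}$
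Morse--Sard theorem of \citet{Bates} (see also \citealp{PZ}, for differences of
convex functions in the plane) and the counterexample of \citet{Whitney}.

\section{Problem Setup and Balanced Pairs}
\label{sec:setup}

We fix the covariate value. Let $S\subset\R^d$ be compact and convex with more
than one point, and put
\[
 z^*(q)=\min_{w\in S}q^\top w,\qquad W^*(q)=\argmin_{w\in S}q^\top w .
\]
The function $z^*$ is concave and Lipschitz, and $W^*$ has a closed graph. For a
Borel oracle $w^*(q)\in W^*(q)$, the SPO+ loss of a report $\theta$ is
\[
 \ell(\theta,c)=-z^*(2\theta-c)+2\theta^\top w^*(c)-z^*(c).
\]
The random cost $C$ has an arbitrary Borel law. Write
\[
 Y=w^*(C),\qquad m=\E[Y]
\]
for the observed decision and its mean. We use the normalized risk and its Bayes
set,
\begin{equation}
 R(\theta)=\E[\ell(\theta,C)-\ell(0,C)]
 =\E[z^*(-C)-z^*(2\theta-C)]+2\theta^\top m,\qquad \B=\argmin R .
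 \label{eq:risk}
\end{equation}
The integrand is bounded for each $\theta$, so $R$ is finite and convex. If
$\E\|C\|<\infty$, it differs from the usual SPO+ risk by a constant.

Let $L=\operatorname{span}(S-S)$ and $k=\dim L$. Translating $S$ leaves the loss
unchanged, so we may take $S\subset L$. Then $z^*$, $W^*$ and $R$ depend on their
arguments only through the projection onto $L$. We replace $\theta$ and $C$ by
their projections, keep the same $Y$, and identify $L$ with $\R^k$. \emph{From
now on, $S\subset\R^k$ has nonempty interior, $Y\in W^*(C)$, and $K=\supp C$.}
Thus ``$\B$ is a singleton'' means that the quotient report is unique, and all
assumptions concern only the projected cost.

\begin{definition}[Optimal and balanced pairs]
An \emph{optimal pair} is a pair $(Q,V)$ of random vectors with $V\in W^*(Q)$
almost surely. Its \emph{noncrossing set} is
\[
 D(Q,V)=\{\delta\in\R^k: V\in W^*(Q+\delta)\text{ almost surely}\}.
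\]
The pair is \emph{balanced at $\theta$} if $Q$ has the law of $2\theta-C$ and
$\E[V]=m$.
\end{definition}

In this notation, condition SC of \citet{Xu} reads $D(C,Y)=\{0\}$.

\begin{proposition}[Dual description for every law]
\label{prop:dual}
\leavevmode
\begin{enumerate}
\item[(a)] $\B$ is nonempty and bounded if and only if $m\in\intr S$.
\item[(b)] $\theta\in\B$ if and only if some optimal pair is balanced at
$\theta$. For any such pair $(Q,V)$,
\begin{equation}
 R(\theta+\delta/2)-R(\theta)=\E\bigl[(Q+\delta)^\top V-z^*(Q+\delta)\bigr],
 \qquad \B=\theta+\tfrac12D(Q,V).
 \label{eq:excess}
\end{equation}
\end{enumerate}
\end{proposition}

\begin{remark}[Earlier criteria as special cases]
If $C$ is symmetric about $\mu$, then $(C,Y)$ is itself balanced at $\mu$, and
\eqref{eq:excess} gives Theorem~5.2 of \citet{Xu}. Their Theorem~8.8 is the case
in which the particular pair $(2\mu-C,w^*(2\mu-C))$ is balanced at $\mu=\E[C]$.
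In general, $\B=\{\mu\}$ if and only if some pair balanced at $\mu$ has
noncrossing set $\{0\}$.
\end{remark}

\section{Strict Crossing Does Not Decide Uniqueness}

\begin{example}[Two asymmetric scalar laws]
\label{ex:scalar}
Let $S=[-1,1]$ and let $C$ have a density. By Proposition~\ref{prop:dual},
$\theta\in\B$ exactly when $\Pr(C>2\theta)=\Pr(C<0)$.
\begin{itemize}
\item If $C$ is uniform on $[-1,1]\cup[2,3]$, then SC holds and $\B=[1/2,1]$.
\item If $C$ is uniform on $[-2,-1]\cup[1,3]$, then SC fails and $\B=\{1\}$.
\end{itemize}
\end{example}

SC looks at the law near $0$, whereas uniqueness depends on the law near
$2\theta$. Symmetry makes these two views identical. Without it, something else
must link different parts of the law. We use connectedness of the support, and
the example shows that this hypothesis cannot be deleted from
Theorem~\ref{thm:formula} or Theorem~\ref{thm:simple}(a).

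\section{Connected Support and the Exact Bayes Set}

\begin{assumption}[Connected support]
\label{as:conn}
The support $K$ is connected, and at least one of the following holds:
\begin{enumerate}
\item[(R1)] $S$ is semialgebraic;
\item[(R2)] $k\le4$;
\item[(R3)] $K$ has a dense subset, any two points of which are joined by a
rectifiable path in $K$.
\end{enumerate}
\end{assumption}

Condition (R1) covers linear, second-order cone and semidefinite programs.
Condition (R3) covers convex supports and closures of connected open sets. No
density is required, and ties may have positive probability.

For a nonempty $Z\subset\R^k$ and $w\in S$, define
\[
 \rho_Z(w)=\inf_{q\in Z}\bigl[q^\top w-z^*(q)\bigr]\ge0,\qquad
 H(Z)=\conv\{w\in S:\rho_Z(w)=0\}.
\]
Thus $\rho_Z(w)$ is the least regret of $w$ over the costs in $Z$. It is concave
in $w$. For a polytope, $H(Z)$ is therefore the hull of the vertices at which
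$\rho_Z$ vanishes.

\begin{theorem}[The Bayes set from the support and the mean decision]
\label{thm:formula}
Under Assumption~\ref{as:conn}, for every $\theta\in\B$,
\begin{equation}
 \B=\bigl\{\theta+\Delta:\ 2\Delta^\top(m-w)\le\rho_{2\theta-K}(w)
 \ \text{ for all }w\in S\bigr\}.
 \label{eq:formula}
\end{equation}
Moreover, SC holds if and only if $\delta=0$ is the only solution of
$\delta^\top(m-w)\le\rho_K(w)$, $w\in S$.
\end{theorem}

\begin{proof}[Proof idea]
Let $(Q,V)$ be balanced at $\theta$ and let $\delta\in D(Q,V)$. The function
$F_\delta(q)=z^*(q+\delta)-z^*(q)$ satisfies $F_\delta(Q)=\delta^\top V$. Its two
terms share a supergradient at each point of $\supp Q$, so these points behave
like critical points. Each of (R1)--(R3) forces $F_\delta$ to be constant on a
connected set of such points. The constant is $\delta^\top m$, and the
inequalities follow. Appendix~\ref{app:rigidity} gives the proof.
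\end{proof}

For a law symmetric about $\mu$, one can take $\theta=\mu$, and then
$2\theta-K=K$. For instance, let $S=[-\frac12,\frac12]$ and $K=[1,2]$. Then
$m=-\frac12$ and $\rho_K(\frac12)=1$, so \eqref{eq:formula} returns the plateau
$[1,\infty)$ computed by \citet{Xu}.

\begin{corollary}[Finite tests]
\label{cor:tests}
Let Assumption~\ref{as:conn} hold.
\begin{enumerate}
\item[(a)] If $\theta\in\B$ and $m\in\intr H(2\theta-K)$, then $\B=\{\theta\}$.
\item[(b)] Let $S$ be a polytope. For $\theta\in\B$, we have $\B=\{\theta\}$ if
and only if $m\in\intr H(2\theta-K)$. Also, SC holds if and only if
$m\in\intr H(K)$.
\item[(c)] If $\Cov(Y)$ is nonsingular, then SC holds. If $C$ is in addition
symmetric about $\mu$, then $\B=\{\mu\}$.
\end{enumerate}
\end{corollary}

Part (c) makes SC certifiable from data once Assumption~\ref{as:conn} is granted.
If $\Cov(Y)$ is singular, sampled decisions lie in one hyperplane almost surely.
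Hence $k+1$ affinely independent sampled decisions establish crossing for all
displacements at once.

\begin{remark}[Classical and new ingredients]
Proposition~\ref{prop:dual} is standard convex duality, and the symmetric case of
the identity in \eqref{eq:excess} is known \citep{EG,LG}. Like the criterion of
\citet{Xu}, it expresses the answer through the set $D(Q,V)$. To our knowledge,
the computation of that set and the sharp results in the next two sections are
new.
\end{remark}

\section{Simple Polytopes and Symmetry-Free Identification}

A $k$-dimensional polytope is \emph{simple} if each vertex lies on exactly $k$
edges. The bounded feasible region of a nondegenerate linear program is simple.
For such sets, uniqueness can be decided without knowing a minimizer or the
support.

\begin{theorem}[Crossing decides uniqueness exactly on simple polytopes]
\label{thm:simple}
Let $S$ be a polytope, and consider the statements
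\begin{enumerate}
\item[(i)] $\B$ is a singleton;
\item[(ii)] SC holds;
\item[(iii)] no facet of $S$ contains $Y$ almost surely; equivalently,
$m\in\intr S$.
\end{enumerate}
\textup{(a)} If $S$ is simple, then (i), (ii) and (iii) are equivalent for every
oracle and every cost law with connected support.

\noindent\textup{(b)} If $S$ is not simple, then each of the implications
(i)$\Rightarrow$(ii), (ii)$\Rightarrow$(i) and (iii)$\Rightarrow$(i) fails for
some law with a bounded density and compact connected support. For the last
implication, the law can be taken centrally symmetric.
\end{theorem}

\begin{proof}[Proof idea]
By rigidity, a nonzero noncrossing shift confines the decisions to the hull of an
edge-connected set of vertices lying in one hyperplane. In a simple polytope,
such a set lies in a facet. At a nonsimple vertex, some $k-1$ edges instead span
a hyperplane through the interior of $S$. We then place the cost law, its
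reflection, or both, over those edges. See Appendix~\ref{app:simple}.
\end{proof}

Part (a) applies to boxes, to products of simplices, and to capped simplices
$\{0\le w_i\le b,\ \sum_iw_i=1\}$ with $b>1/d$ and $1/b$ not an integer. When one
of $d$ alternatives is chosen and the support is connected, the quotient report
is unique exactly when the oracle uses each alternative with positive
probability. Part (b) applies to top-$r$ selection with $2\le r\le d-2$, where
each vertex has $r(d-r)>d-1$ neighbors.

\section{Dimension Four Is the Threshold}

By (R2), connectedness alone suffices for Theorem~\ref{thm:formula} when $k\le4$.
This bound is optimal, and neither symmetry nor smoothness of the density
improves it.

\begin{theorem}[Failure from dimension five]
\label{thm:five}
For every $k\ge5$, there are a convex body $S\subset\R^k$ and a $C^\infty$ cost
density, symmetric about its mean $\mu$ and with compact connected support, such
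that
\[
 \Cov(Y)\text{ is nonsingular},\qquad m\in\intr H(K),\qquad
 \B\supset\mu+[-1,1]e_1 .
\]
In particular, \eqref{eq:formula} and Corollary~\ref{cor:tests}(a),(c) fail.
\end{theorem}

\begin{proof}[Proof idea]
Of the $k$ cost coordinates, one is removed by homogeneity and one is the
direction of the shift. What remains is a question about critical values of
$C^{1,1}$ functions on $\R^{k-2}$. These values form a null set when $k-2\le2$.
In $\R^3$, Whitney's function varies along an arc of critical points, and lifting
that arc to a strongly convex graph produces $S$. Appendix~\ref{app:five} gives
the construction.
\end{proof}

\section{Decision Covariance and Excess-Risk Growth}

For Lebesgue-almost every $q$, the optimizer is unique and equals $\nabla z^*(q)$.
If $C$ has a density, we may therefore set
$\Sigma_\theta=\Cov\bigl(\nabla z^*(2\theta-C)\bigr)$. Under symmetry about
$\mu$, we have $\Sigma_\mu=\Cov(Y)$.

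\begin{theorem}[Full rank and quadratic growth]
\label{thm:growth}
Let $S$ be any convex body. Suppose that $C$ has a lower semicontinuous density
$p$ with $\{p>0\}$ connected, and let $\theta\in\B$.
\begin{enumerate}
\item[(a)] If $\Sigma_\theta$ is nonsingular, there is $\kappa>0$ such that
\begin{equation}
 R(\theta+\Delta)-R(\theta)\ge\kappa\min\{\|\Delta\|^2,\|\Delta\|\}
 \quad\text{for all }\Delta\in\R^k.
 \label{eq:growth}
\end{equation}
\item[(b)] If $p$ is continuous with compact support, then \eqref{eq:growth}
conversely implies that $\Sigma_\theta$ is nonsingular.
\item[(c)] If $S$ is a simple polytope, then \eqref{eq:growth} holds for some
$\kappa>0$ if and only if $m\in\intr S$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof idea]
The curvature of $R$ is an average of the Hessian measure of $-z^*$. A direction
$u$ receives no curvature from a connected open set exactly when
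$u^\top\nabla z^*$ is constant there. See Appendix~\ref{app:growth}.
\end{proof}

For these densities on a simple polytope, uniqueness thus already implies
quadratic growth, and no boundary-mass condition has to be checked.

\section{Discussion, limitations, and conclusion}

For connected supports, uniqueness of the SPO+ report is governed by the position
of the mean decision. On simple polytopes symmetry plays no role in it. Symmetry
still matters for \emph{which} report is selected: an asymmetric law can have a
unique Bayes report that differs from the mean and induces a suboptimal decision
\citep{HK}. Proposition~\ref{prop:dual}(b) says exactly when the mean is a Bayes
report. Formula \eqref{eq:formula} needs one minimizer as input, the constant in
\eqref{eq:growth} is not explicit, and connectedness is a modeling assumption. We
prove no estimation rates for fitted predictors.

\appendix

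\section{Proof of the Dual Description}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
If $Q$ has the law of $2\theta-C$, then \eqref{eq:risk} gives
\begin{equation}
 R(\theta+\delta/2)-R(\theta)=\E[z^*(Q)-z^*(Q+\delta)]+\delta^\top m .
 \label{eq:increment}
\end{equation}

(a) By dominated convergence, $R(tu)/t\to2(u^\top m-z^*(u))$ as $t\to\infty$. If
$m\in\intr S$, this limit is positive for every $u\ne0$. Then $R$ has no
direction of recession, so $\B$ is nonempty and bounded
\citep[Theorem~27.1]{Rock}. If $m\in\partial S$, choose $u\neq0$ with
$u^\top m=z^*(u)$. Since $z^*(Q+tu)\ge z^*(Q)+tz^*(u)$ for $t\ge0$,
\eqref{eq:increment} gives $R(\theta+tu/2)\le R(\theta)$ for all $\theta$. Hence
$\B$ is empty or unbounded.

(b) Let $(Q,V)$ be balanced at $\theta$. Substituting $z^*(Q)=Q^\top V$ and
$m=\E[V]$ in \eqref{eq:increment} gives the first identity in \eqref{eq:excess}.
Its integrand is nonnegative and vanishes exactly when $V\in W^*(Q+\delta)$. Thus
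$\theta\in\B$, and the second identity follows.

Conversely, let $\theta\in\B$ and $Q=2\theta-C$. The measurable selections
$V\in W^*(Q)$ form a bounded, closed, convex subset of $L^2$, which is weakly
compact. Their means therefore form a compact convex set $A$. The one-sided
derivative of $z^*$ at $q$ in direction $\delta$ is
$\min_{w\in W^*(q)}\delta^\top w$, and a measurable selection attains this
minimum. By \eqref{eq:increment} and dominated convergence,
\[
 0\le\lim_{t\downarrow0}\frac{R(\theta+t\delta/2)-R(\theta)}{t}
 =\delta^\top m-\min_{a\in A}\delta^\top a
 \qquad\text{for every }\delta .
\]
By separation, $m\in A$.
\end{proof}

\section{Rigidity on Connected Sets}
\label{app:rigidity}

For $\delta\in\R^k$, put
\[
 Z_\delta=\{q:W^*(q)\cap W^*(q+\delta)\ne\emptyset\},\qquad
 F_\delta(q)=z^*(q+\delta)-z^*(q).
\]
The set $Z_\delta$ is closed because $S$ is compact and $W^*$ has a closed graph.
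The function $F_\delta$ is continuous, and
\begin{equation}
 F_\delta(q)=\delta^\top v\qquad\text{for all }v\in W^*(q)\cap W^*(q+\delta).
 \label{eq:slope}
\end{equation}
We use the following case of the theorem of \citet{Bates}: \emph{if
$\Phi:\R^2\to\R$ has a Lipschitz gradient, then $\{\Phi(x):\nabla\Phi(x)=0\}$ is
Lebesgue-null.} Adding dummy variables gives the same statement on $\R^n$ for
$n\le2$.

\begin{lemma}[Rigidity]
\label{lem:rigid}
Let $Z\subset Z_\delta$ be connected. Suppose that (R1) or (R2) holds, or that
(R3) holds with $Z$ in place of $K$. Then $F_\delta$ is constant on $Z$.
\end{lemma}

\begin{proof}
We may assume $\delta\neq0$.

\emph{Rectifiable paths.} Consider a rectifiable path in $Z_\delta$, with a
Lipschitz parametrization $\gamma:[0,1]\to Z_\delta$. For almost every
$t_0\in(0,1)$, the three Lipschitz maps $\gamma(t)$, $z^*(\gamma(t))$ and
$z^*(\gamma(t)+\delta)$ are differentiable at $t_0$. Choose
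$v\in W^*(\gamma(t_0))\cap W^*(\gamma(t_0)+\delta)$. The functions
\[
 \gamma(t)^\top v-z^*(\gamma(t))\qquad\text{and}\qquad
 (\gamma(t)+\delta)^\top v-z^*(\gamma(t)+\delta)
\]
are nonnegative and vanish at $t_0$, so both have zero derivative there.
Subtracting gives $(F_\delta\circ\gamma)'(t_0)=0$. Hence $F_\delta$ is constant
along the path. By continuity of $F_\delta$, this settles (R3).

\emph{Case (R1).} By the Tarski--Seidenberg theorem, $Z_\delta$ is semialgebraic.
Any two points in one connected component of a semialgebraic set are joined
within it by a continuous semialgebraic path \citep[Sections~2.4--2.5]{BCR}. Such
a path has piecewise monotone coordinates, so it is rectifiable. Since $Z$ lies
in one component of $Z_\delta$, the previous paragraph applies.

\emph{Case (R2).} The image $F_\delta(Z)$ is an interval, so it suffices to show
that $F_\delta(Z_\delta)$ is null. By rotation and homogeneity, take
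$\delta=e_1$. Let $q=(t,y)\in Z_\delta$, with $y\in\R^{k-1}$, and let
$v\in W^*(q)\cap W^*(q+e_1)$. Then $F_\delta(q)=v_1$. The costs for which $v$ is
optimal form a convex cone, so $v$ is optimal along $[t,t+1]\times\{y\}$ and along
every positive multiple of this segment.

If $y=0$, the segment contains a nonzero multiple of $e_1$. Then $v_1$ is the
minimum or the maximum of the first coordinate on $S$, which accounts for two
values.

If $y\neq0$, rescale so that one coordinate of $y$ equals $\sigma\in\{-1,1\}$.
List that coordinate last and write the rescaled $y$ as $(\eta,\sigma)$, with
$\eta\in\R^{k-2}$. There are rationals $a<b$ such that $v$ is optimal at both
$(a,\eta,\sigma)$ and $(b,\eta,\sigma)$. The coordinate, the sign and the pair
$(a,b)$ range over a countable set, so it is enough to treat one fixed choice.
For $s\in\{a,b\}$, define on $\R^{k-2}$ a convex function and its Moreau
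envelope,
\[
 f_s(\zeta)=-z^*(s,\zeta,\sigma),\qquad
 M_s(x)=\min_\zeta\bigl\{f_s(\zeta)+\tfrac12\|x-\zeta\|^2\bigr\}.
\]
The minimizer $\zeta$ is characterized by $x-\zeta\in\partial f_s(\zeta)$, and
$\nabla M_s(x)=x-\zeta$ is Lipschitz in $x$ \citep[Section~31]{Rock}.

Optimality of $v$ shows that $g=-(v_2,\dots,v_{k-1})$ lies in
$\partial f_a(\eta)\cap\partial f_b(\eta)$. At $x=\eta+g$, both minima are
therefore attained at $\eta$. For $\Phi=M_a-M_b$, this gives
\[
 \nabla\Phi(x)=g-g=0,\qquad \Phi(x)=f_a(\eta)-f_b(\eta)=(b-a)v_1 .
\]
So $(b-a)v_1$ is a critical value of $\Phi$, and $\Phi$ depends only on the fixed
choice. Since $k-2\le2$, Bates's theorem shows that these values form a null set.
\end{proof}

\begin{lemma}[The noncrossing set]
\label{lem:pair}
Let $(Q,V)$ be an optimal pair with $\E[V]=m$, and let $Z=\supp Q$ satisfy
Assumption~\ref{as:conn} in place of $K$. Write $D=D(Q,V)$.
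\begin{enumerate}
\item[(a)] If $\delta\in D$, then $Z\subset Z_\delta$,
$F_\delta=\delta^\top m$ on $Z$, and $\delta^\top V=\delta^\top m$ almost surely.
\item[(b)] $D=\{\delta:\delta^\top(m-w)\le\rho_Z(w)\text{ for all }w\in S\}$.
\item[(c)] If $m\in\intr H(Z)$, then $D=\{0\}$. The converse holds if $S$ is a
polytope.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The closed set $Z_\delta$ contains $Q$ almost surely, so it contains $Z$. By
Lemma~\ref{lem:rigid}, $F_\delta$ is constant on $Z$. By \eqref{eq:slope}, the
constant equals $\delta^\top V$ almost surely, and hence equals $\delta^\top m$.

(b) Let $\delta\in D$, $q\in Z$ and $w\in S$. By (a),
\[
 (q+\delta)^\top w\ge z^*(q+\delta)=z^*(q)+\delta^\top m .
\]
Rearranging and taking the infimum over $q$ gives
$\delta^\top(m-w)\le\rho_Z(w)$.

Conversely, let $\delta$ satisfy these inequalities. Almost surely
$\rho_Z(V)=0$, so $\delta^\top V\ge\delta^\top m$. The two sides have the same
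mean, so they are almost surely equal. Then, almost surely, every $w\in S$
satisfies
\[
 (Q+\delta)^\top w\ge z^*(Q)+\rho_Z(w)+\delta^\top w
 \ge z^*(Q)+\delta^\top m=(Q+\delta)^\top V .
\]
Thus $\delta\in D$.

(c) By (b), each $\delta\in D$ satisfies $\delta^\top(m-w)\le0$ on $H(Z)$. If
$m\in\intr H(Z)$, this forces $\delta=0$. If $m\notin\intr H(Z)$, separation
gives $\delta\ne0$ with $\delta^\top(m-w)\le0$ on $H(Z)$. When $S$ is a polytope,
$\rho_Z$ is positive at the finitely many vertices outside $H(Z)$. For small
$t>0$, the inequality $t\delta^\top(m-w)\le\rho_Z(w)$ therefore holds at every
vertex. By concavity of $\rho_Z$ it holds on $S$, and so $t\delta\in D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula} and Corollary~\ref{cor:tests}]
For $\theta\in\B$, Proposition~\ref{prop:dual} provides a pair $(Q,V)$ balanced at
$\theta$, with $\B=\theta+\frac12D(Q,V)$. The support of $Q$ is $2\theta-K$, which
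inherits Assumption~\ref{as:conn}. Apply Lemma~\ref{lem:pair} to this pair and to
$(C,Y)$. Part (b) of the lemma gives the theorem, and part (c) gives
Corollary~\ref{cor:tests}(a),(b). Part (a) shows that
$D(C,Y)\subset\ker\Cov(Y)$. Under symmetry, $(C,Y)$ is balanced at $\mu$, so
Corollary~\ref{cor:tests}(c) follows.
\end{proof}

\section{Proofs for Polytopes}
\label{app:simple}

For a vertex $v$, let $N_v=\{q:v\in W^*(q)\}$. This is a closed convex cone with
nonempty interior, and $W^*(q)=\{v\}$ exactly when $q\in\intr N_v$.

\begin{lemma}[Optimal vertices span a face]
\label{lem:span}
Let $S$ be a simple polytope and let $Z\subset\R^k$ be nonempty and connected. Let
$A$ be the set of vertices that are optimal for some $q\in Z$. Then $\aff A$ is
the affine hull of a face of $S$. In particular, if $\conv A$ meets $\intr S$,
then $\aff A=\R^k$.
\end{lemma}

\begin{proof}
First, $A$ induces a connected subgraph of the edge graph. Otherwise, split $A$
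into nonempty sets $A_1,A_2$ with no edge between them. For $q\in Z$, the face
$W^*(q)$ has a connected graph, so all its vertices lie in one of the two sets.
The closed sets $\bigcup_{v\in A_i}N_v$, $i=1,2$, then partition $Z$ into two
nonempty parts, a contradiction.

Order $A$ as $v_0,v_1,\dots$ so that each vertex after $v_0$ is adjacent to an
earlier one. We show by induction that $\aff\{v_0,\dots,v_j\}=\aff F_j$ for a face
$F_j$, starting with $F_0=\{v_0\}$. Note that $F_j=S\cap\aff F_j$ contains
$v_0,\dots,v_j$. If $v_{j+1}\in F_j$, take $F_{j+1}=F_j$. Otherwise, adding
$v_{j+1}$ raises the affine dimension by one. Let $u\in F_j$ be an earlier
neighbor of $v_{j+1}$. In a simple polytope, any $r$ edges at a vertex span an
$r$-dimensional face. The edges of $F_j$ at $u$, together with $[u,v_{j+1}]$, thus
span a face $F_{j+1}$ of dimension $\dim F_j+1$. It contains $F_j$ and $v_{j+1}$,
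so the two affine hulls agree.

The last claim holds because the affine hull of a proper face misses $\intr S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simple}(a)]
The slack of $Y$ in a facet inequality is nonnegative, so it has mean zero exactly
when it vanishes almost surely. This gives the equivalence stated within (iii).

Let $(Q,V)$ be any optimal pair with $\E[V]=m$ and with $Z=\supp Q$ connected.
Lemma~\ref{lem:pair} applies by (R1). We claim that
\begin{equation}
 D(Q,V)=\{0\}\iff m\in\intr S .
 \label{eq:claim}
\end{equation}
The forward implication follows from Lemma~\ref{lem:pair}(c), since
$H(Z)\subset S$. For the reverse one, let $m\in\intr S$ and $\delta\in D(Q,V)$. For
$q\in Z$, the costs $q$ and $q+\delta$ have a common optimizer, so
\[
 W^*(q+\delta/2)=W^*(q)\cap W^*(q+\delta).
\]
Let $A$ be the set of vertices optimal somewhere on the connected set
$Z+\delta/2$. By \eqref{eq:slope} and Lemma~\ref{lem:pair}(a),
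$\delta^\top v=\delta^\top m$ for all $v\in A$. Also,
$V\in W^*(Q+\delta/2)\subset\conv A$ almost surely, so $m\in\conv A$.
Lemma~\ref{lem:span} gives $\aff A=\R^k$, and hence $\delta=0$.

Applying \eqref{eq:claim} to $(C,Y)$ proves (ii)$\Leftrightarrow$(iii).
Proposition~\ref{prop:dual}(a) gives (i)$\Rightarrow$(iii). Under (iii), the same
proposition provides $\theta\in\B$ and a pair balanced at $\theta$. Applying
\eqref{eq:claim} to that pair gives (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simple}(b)]
\emph{An interior slice spanned by edges.} Let $v_0$ be a vertex with more than
$k$ edges, and let $T$ be the cone generated by $S-v_0$. Choose $k$ linearly
independent edge directions at $v_0$. They generate a closed simplicial cone
$T'\subsetneq T$. The connected set $\intr T$ meets both $\intr T'$ and the
complement of $T'$, so it meets a facet of $T'$. Hence there are neighbors
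$v_1,\dots,v_{k-1}$ of $v_0$ such that
\[
 G=\conv\{v_0,\dots,v_{k-1}\}
\]
meets $\intr S$. It follows that $\relint G\subset\intr S$, while $G$ has empty
interior. The set $O=\{q:W^*(q)\subset G\}$ is open, because it is the complement
of the union of the cones $N_v$ with $v\notin G$.

\emph{Two laws with the same mean decision.} Choose $q_0\in\intr N_{v_0}$, and
choose $q_r$ with $W^*(q_r)=[v_0,v_r]$ for $1\le r<k$. The segments $[q_0,q_r]$ lie
in $O$. Let $U_1$ be the open $\varepsilon$-neighborhood of their union, with
$\varepsilon$ so small that $\overline{U_1}\subset O$. This set is connected and
meets $\intr N_{v_r}$ for each $0\le r<k$. If $X_1$ is uniform on $U_1$, its mean
decision $a$ therefore lies in $\relint G\subset\intr S$.

Let $U_0$ be an open ball centered at $0$ that contains $q_0$. As an interior
point, $a$ is a convex combination $\sum_v\lambda_vv$ of all the vertices with
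positive weights. Let $X_0$ spread mass $\lambda_v$ uniformly over
$U_0\cap\intr N_v$. Its support is $\overline{U_0}$, and its mean decision is also
$a$.

\emph{The cost laws.} Put $\theta=Mq_0$, with $M>1$ so large that
$2\theta-\overline{U_0\cup U_1}\subset\intr N_{v_0}$. Let $J$ be an open tubular
neighborhood of $[q_0,2\theta-q_0]$, symmetric about $\theta$, with
$\overline J\subset\intr N_{v_0}$. For $i,j\in\{0,1\}$, let $P_{ij}$ be the
equal-weight mixture of the law of $X_i$, the law of $2\theta-X_j$, and the uniform
law on $J$.

Each $P_{ij}$ has a bounded density and a compact connected support $K_{ij}$. All
four laws have the mean decision $m=(a+2v_0)/3\in\intr S$. Reflection about
$\theta$ maps $P_{ij}$ to $P_{ji}$. By Proposition~\ref{prop:dual}(b), $\theta$ is
thus a Bayes report for each of them, and $2\theta-K_{ij}=K_{ji}$.

Since $0\in K_{0j}$, we have $H(K_{0j})=S$. Since $K_{1j}$ is a compact subset of
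$O$, we have $H(K_{1j})\subset G$. So $m\in\intr H(K_{ij})$ exactly when $i=0$. By
Corollary~\ref{cor:tests}(b), under $P_{ij}$,
\[
 \text{SC holds}\iff i=0,\qquad\qquad \B=\{\theta\}\iff j=0 .
\]
Therefore $P_{10}$ refutes (i)$\Rightarrow$(ii), $P_{01}$ refutes
(ii)$\Rightarrow$(i), and the symmetric law $P_{11}$ refutes
(iii)$\Rightarrow$(i).
\end{proof}

\section{The Counterexample in Dimension Five and Above}
\label{app:five}

We use the three-dimensional case of the example of \citet{Whitney}: \emph{there
are a $C^2$ function $\varphi$ on $\R^3$ and a compact arc $\Gamma_0$ such that
$\nabla\varphi=0$ on $\Gamma_0$ and $\varphi$ is not constant on $\Gamma_0$.}

\begin{proof}[Proof of Theorem~\ref{thm:five}]
\emph{A symmetric Whitney set.} By Taylor's theorem,
$|\varphi(\eta)-\varphi(\eta')|\le M\|\eta-\eta'\|^2$ on $\Gamma_0$ for some $M$.
Embed $\Gamma_0$ isometrically in $\R^n$, where $n=k-2\ge3$, and fix a unit vector
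$u$. Translate $\Gamma_0$ so that $u\in\Gamma_0\subset\{\eta:u^\top\eta\ge1\}$, and
subtract a constant so that $\varphi(u)=0$. The set
\[
 \Gamma=\Gamma_0\cup(-\Gamma_0)\cup[-u,u]\cup\{\|\eta\|\le\tfrac12\}
\]
is compact, connected and symmetric. Extend $\varphi|_{\Gamma_0}$ evenly to
$-\Gamma_0$, and by zero to the segment and the ball. The quadratic bound persists
on $\Gamma$ with a larger constant. Indeed, for $\eta\in\Gamma_0$ the nearest point
of the segment is $u$, while the ball and $-\Gamma_0$ are at distance at least
$\frac12$. After multiplying $\varphi$ by a small positive number, we have
\begin{equation}
 |\varphi(\eta)-\varphi(\eta')|\le\tfrac1{16}\|\eta-\eta'\|^2
 \qquad(\eta,\eta'\in\Gamma).
 \label{eq:whitney}
\end{equation}

\emph{The feasible set.} Let $(\eta_j)_{j\ge1}$ be dense in $\Gamma$, put
$E=\{\pm\eta_j:j\ge1\}$, and define
\[
 \psi(\eta)=\tfrac12\|\eta\|^2
 +\sum_{j\ge1}2^{-j}\bigl(\|\eta-\eta_j\|+\|\eta+\eta_j\|\bigr).
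\]
This function is even and $1$-strongly convex, and it is differentiable outside
$E$. For $\eta\in E$, the subdifferential $\partial\psi(\eta)$ is a closed ball of
positive radius. Call its interior $B_\eta$. Set
\[
 w(\eta)=(\varphi(\eta),-\eta,\psi(\eta))\in\R^k,\qquad S=\conv w(\Gamma).
\]
The set $S$ is compact, and $w(\Gamma)$ affinely spans $\R^k$. To see the latter,
suppose that $\alpha\varphi(\eta)-\beta^\top\eta+\gamma\psi(\eta)$ is constant on
$\Gamma$. On the ball, $\varphi=0$ and $\psi$ is strictly convex, so $\gamma=0$ and
then $\beta=0$. Since $\varphi$ is not constant, $\alpha=0$ as well.

Let $\eta,\eta'\in\Gamma$ and $\zeta\in\partial\psi(\eta)$. Strong convexity and
\eqref{eq:whitney} give
\[
 (t,\zeta,1)^\top\bigl(w(\eta')-w(\eta)\bigr)
 \ge\Bigl(\frac12-\frac{|t|}{16}\Bigr)\|\eta'-\eta\|^2 .
\]
Consequently,
\begin{equation}
 W^*(t,\zeta,1)=\{w(\eta)\}\qquad
 (|t|<8,\ \eta\in\Gamma,\ \zeta\in\partial\psi(\eta)).
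 \label{eq:exposed}
\end{equation}

\emph{The cost law.} For $\eta\in E$, let
\[
 U_\eta=\bigl\{(t,\zeta,r):|t|<1,\ |r-1|<\tfrac12,\
 \zeta\in rB_\eta\cap(2-r)B_\eta\bigr\},\qquad U=\bigcup_{\eta\in E}U_\eta .
\]
Each $U_\eta$ is open and convex, and contains $\{0\}\times B_\eta\times\{1\}$.
Reflection about $\mu=(0,0,1)$ maps $U_\eta$ onto $U_{-\eta}$. So $U$ is a bounded
open set that is symmetric about $\mu$.

We check that $\overline U$ is connected. The map $\partial\psi$ is upper
semicontinuous with nonempty convex values, so the image $\partial\psi(\Gamma)$ of
the connected set $\Gamma$ is connected. This image lies in the closure of
$\bigcup_{\eta\in E}B_\eta$. That is clear for points of $E$, and at the other
points of $\Gamma$ it follows from density of $E$, upper semicontinuity and
differentiability. Thus $X=\{0\}\times\partial\psi(\Gamma)\times\{1\}$ is a
connected subset of $\overline U$ that meets every $U_\eta$. Hence $X\cup U$ is
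connected, and so is its closure $\overline U$.

Take a nonnegative $C^\infty$ function that is positive exactly on $U$. Symmetrize
it about $\mu$, normalize it, and let $C$ have the resulting density. Then
$K=\overline U$.

\emph{Conclusion.} Let $q=(t,\zeta,r)\in U_\eta$ and $|\tau|\le2$. Then
$|t+\tau|/r<6$ and $\zeta/r\in\partial\psi(\eta)$. By homogeneity and
\eqref{eq:exposed}, $W^*(q+\tau e_1)=\{w(\eta)\}$. Hence
$[-2,2]e_1\subset D(C,Y)$, and Proposition~\ref{prop:dual} gives
$\B\supset\mu+[-1,1]e_1$.

On the other hand, $Y$ takes each value $w(\eta)$, $\eta\in E$, with positive
probability. These values are dense in $w(\Gamma)$, so they affinely span $\R^k$.
Thus $\Cov(Y)$ is nonsingular. Since $Y\in H(K)$ almost surely and $Y$ is not
confined to a hyperplane, $m\in\intr H(K)$. The right-hand side of
\eqref{eq:formula} at $\theta=\mu$ is therefore $\{\mu\}$, which differs from $\B$.
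\end{proof}

\section{Proof of Quadratic Growth}
\label{app:growth}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
Let $Q=2\theta-C$, with density $f(q)=p(2\theta-q)$. The set $U=\{f>0\}$ is open
and connected. Ties have probability zero, so Proposition~\ref{prop:dual}(b) shows
that $(Q,\nabla z^*(Q))$ is balanced at $\theta$. For integrable $\chi\ge0$, define
\[
 J_\chi(\delta)=\int\chi(q)
 \bigl[z^*(q)+\delta^\top\nabla z^*(q)-z^*(q+\delta)\bigr]\,dq .
\]
The bracket is nonnegative, and $R(\theta+\delta/2)-R(\theta)=J_f(\delta)$ by
\eqref{eq:excess}.

The distributional Hessian of the convex function $-z^*$ is a Radon measure
$\Lambda$ with values in the positive semidefinite matrices. Let $\chi\geq0$ be
continuous with compact support. Up to an affine term, $J_\chi$ is a convolution
with $-z^*$, so its distributional Hessian is the continuous function
$\delta\mapsto\int\chi(q-\delta)\,\Lambda(dq)$. Hence $J_\chi\in C^2$. Also
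$\nabla J_\chi(0)=0$, because $J_\chi\ge0=J_\chi(0)$.

Now $u^\top\nabla^2J_\chi(0)u=0$ exactly when $u^\top\Lambda u$ vanishes on
$\{\chi>0\}$. By positive semidefiniteness, this means that $\Lambda u$ vanishes
there. The measure $\Lambda u$ is the distributional gradient of
$-u^\top\nabla z^*$. So, when $\{\chi>0\}$ is connected,
\begin{equation}
 u^\top\nabla^2J_\chi(0)u=0\iff
 u^\top\nabla z^*\text{ is almost everywhere constant on }\{\chi>0\}.
 \label{eq:kernel}
\end{equation}

(a) Since $\Sigma_\theta$ is nonsingular, there are points $q_0,\dots,q_k\in U$ at
which $z^*$ is differentiable with affinely independent gradients. Choose a
compact connected set $P\subset U$ containing them. By lower semicontinuity, $f$ is
bounded below by a positive constant near $P$. For small $\varepsilon>0$, the
function $\chi=(\varepsilon-\operatorname{dist}(\cdot,P))_+$ therefore satisfies
$\chi\le f$, and $\{\chi>0\}$ is connected.

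The gradient of a concave function is continuous on the set where it exists. If
$u^\top\nabla z^*$ is almost everywhere constant on $\{\chi>0\}$, it thus takes the
same value at all the $q_i$, which forces $u=0$. By \eqref{eq:kernel},
$\nabla^2J_\chi(0)$ is positive definite. Since $J_f\ge J_\chi$, the risk grows at
least quadratically near $\theta$. Convexity extends this to \eqref{eq:growth}.

(b) Take $\chi=f$. If $u\ne0$ lies in $\ker\Sigma_\theta$, then
$u^\top\nabla z^*$ is almost everywhere constant on $U$. By \eqref{eq:kernel},
$J_f(tu)=o(t^2)$, which contradicts \eqref{eq:growth}.

(c) If \eqref{eq:growth} holds, then $\B=\{\theta\}$, so $m\in\intr S$ by
Proposition~\ref{prop:dual}(a). Conversely, let $m\in\intr S$, and let $A$ be the
set of vertices optimal somewhere on $U$. Because $U$ is open, it meets
$\intr N_v$ for each $v\in A$. Hence $\nabla z^*(Q)$ lies in $A$ almost surely and
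takes each value in $A$ with positive probability. Then $m\in\conv A$, and
Lemma~\ref{lem:span} gives $\aff A=\R^k$. So $\Sigma_\theta$ is nonsingular, and
(a) applies.
\end{proof}

\end{document}
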